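# Worst-Case Limits of Approximating Common Entropy for Causal Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

The common entropy of two discrete variables is the least entropy of a latent variable that makes them conditionally independent. Kocaoglu et al. use it to tell confounding from causation. They approximate it by restricting the latent to $k$ states and tolerating conditional mutual information up to $T$. We study the worst-case error of this approximation for variables with $n$ states, with $k\ge n$ and exact optimization.

First, we prove that common entropy is at most $\log(1+nI(X;Y))+O(1)$. For $T\le1$, we show that the largest underestimate is $\log(1+nT)\pm O(1)$. Second, for $k=n$, the choice made in their experiments, every threshold $T$ has worst-case error at least $(\frac12-o(1))\log n$. For $T=0$, the largest overestimate is $e^{-\Theta(k/n)}$ when $2n\le k\le n^2e^{-C\sqrt{\log n}}$, and $\Theta(n^2)$ states are necessary and sufficient to remove it. This settles the order of the cardinality bound of Kumar, Li and El Gamal for equal alphabets. Finally, the worst-case error tends to zero if and only if $k/n\to\infty$ and $nT\to0$.

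## 1 Introduction

Dependence between two observed variables may come from a causal effect or from a hidden common cause. An unrestricted hidden variable can explain any joint distribution, so the two explanations can be separated only under further assumptions. Kocaoglu, Shakkottai, Dimakis, Caramanis and Vishwanath [1] assume that the confounder has small entropy. Their algorithm *InferGraph* rejects pure confounding when the *common entropy*

$$G(X,Y)=\min\{H(Z): I(X;Y|Z)=0\}$$

is large. Their algorithm *EntropicPC* uses the same quantity to screen separating sets.

Common entropy was introduced by Kumar, Li and El Gamal [2] and is NP-hard to compute [4]. The method of [1] therefore changes the problem in two ways. It fixes the number $k$ of latent states, and it accepts any latent with $I(X;Y|Z)\le T$. Candidates are produced by *LatentSearch*, an iteration for the loss $I(X;Y|Z)+\beta H(Z)$. For $n\times n$ tables, the experiments take $k=n$ and $T=0.001$. The authors report no benefit from much larger $k$, and they leave open how the method should adapt to $n$.

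To our knowledge, the cost of these two changes has not been determined. For $m\times n$ tables, [2] shows that $\min\{mn,2^{\min(m,n)}-1\}$ states suffice, and gives a $2\times3$ table that needs three. We know of no earlier superlinear lower bound. Li and El Gamal [3] bound common entropy in terms of mutual information for log-concave densities, which does not cover general tables. Section A.2 discusses these and other works.

We prove the following.

- In Section 3, we bound common entropy in terms of mutual information and alphabet size. This determines the underestimate caused by a threshold $T\le1$ up to an additive constant.
- In Section 4, we bound the overestimate caused by the limit of $k$ states. We construct $n\times n$ tables on which every optimal latent has $\Omega(n^2)$ states. We also improve the upper bound $mn$ of [2] to $m(n+1)/2$.
- In Section 5, we characterize the sequences of parameters $(k,T)$ and $(k,\beta)$, with $k\ge n$, whose worst-case error vanishes.

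These are worst-case results for a known joint distribution. They do not contradict the experiments of [1].

**Notation:** Logarithms are natural unless a base is shown, and $\log^+x=\max\{\log x,0\}$. For $n\ge2$, $\mathcal P_n$ is the set of pmfs on $[n]\times[n]$. We view them as tables, with zero rows and columns allowed. The product of pmfs $a,b$ is $a\otimes b$. The identity and all-ones matrices are $\mathbf I$ and $\mathbf J$. The letters $c,C$, without subscripts or arguments, denote positive absolute constants.

## 2 Relaxed Common Entropy

We call $Z$ a *separator* if $I(X;Y|Z)=0$. It is *optimal* if also $H(Z)=G(X,Y)$. We write $G(p)$ when $(X,Y)\sim p$.

**Definition 1.** For $p\in\mathcal P_n$, $k\ge n$ and $T\ge0$, the relaxed common entropy is

$$G^{k,T}(p)=\min\{H(Z): Z\text{ has at most }k\text{ states},\ I(X;Y|Z)\le T\}.$$

Its worst-case errors are

$$\mathrm{Under}(n,k,T)=\sup_{p\in\mathcal P_n}\big(G(p)-G^{k,T}(p)\big),\qquad \mathrm{Over}(n,k,T)=\sup_{p\in\mathcal P_n}\big(G^{k,T}(p)-G(p)\big).$$

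The condition $k\ge n$ makes $Z=X$ feasible. Both errors are nonnegative, as a product distribution shows.

InferGraph compares an entropy threshold with the least entropy among the feasible latents that it finds. This statistic is always at least $G^{k,T}$, with equality if the search is perfect. Hence our upper bounds on Under and lower bounds on Over apply to InferGraph with any search procedure. The other bounds describe a perfect search.

## 3 The Conditional Mutual Information Threshold

It is known that $I(X;Y)\le G(X,Y)$. Our first result is a reverse inequality. Define the increasing concave function

$$\varphi(u)=\min\{\log(1+u)+20,\ 25u^{1/6}\}.$$

**Theorem 1.** If $X$ has at most $n$ states and $Y$ has finitely many, then

$$G(X,Y)\le\varphi\big(nI(X;Y)\big).$$

More generally, for every finite-valued $Z$ there is a variable $W$ such that $(Z,W)$ is a separator and $H(W|Z)\le\varphi(nI(X;Y|Z))$.

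Thus an approximate separator can be completed to an exact one, at a cost controlled by $nT$. The dependence on $n$ cannot be improved.

**Theorem 2.** For $k\ge n$ and $0\le T\le1$,

$$\log(1+nT)-4\ \le\ \mathrm{Under}(n,k,T)\ \le\ \log(1+nT)+20.$$

The lower bound is witnessed by a table with $I(X;Y)\le T$.

For fixed $T>0$, there are therefore tables on which a constant latent passes the independence test, although any purely confounded model needs entropy $\log n-O_T(1)$.

## 4 The Number of Latent States

Limiting $k$ causes the opposite mistake. For even $n$, consider the table

$$p=\begin{pmatrix}\delta\mathbf I&\gamma\mathbf J\\0&\delta\mathbf I\end{pmatrix},\tag{1}$$

with blocks of side $n/2$ and with $\gamma$ chosen to normalize $p$. One state for the block $\gamma\mathbf J$ and one for each diagonal cell give a separator. Its entropy tends to zero with $\delta$.

However, each diagonal cell is alone in its row or its column. A state of a separator that charges this cell must lie within a single row or column, and it charges no other diagonal cell. With only $n$ states, every state therefore has probability at most $2/n$. So $G^{n,0}(p)\ge\log(n/2)$, even though an almost constant confounder explains $p$.

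The next theorem measures how much spare states and a positive threshold help.

**Theorem 3.** Let $k\ge n$ and $T\ge0$, and suppose that $\lambda:=T+(k-n+1)/n\le1$. Put $\Lambda=\log(1/\lambda)$. Then

$$\Lambda-2\log(1+\Lambda)-C\ \le\ \mathrm{Over}(n,k,T)\ \le\ \Lambda+2.$$

When $k=n$, Theorem 2 calls for a small threshold and Theorem 3 calls for a large one.

**Corollary 1.** As $n\to\infty$,

$$\inf_{T\ge0}\ \sup_{p\in\mathcal P_n}|G^{n,T}(p)-G(p)|=\tfrac12\log n\pm O(\log\log n).$$

Beyond $2n$ states, the overestimate decays exponentially in $k/n$. This rate is correct up to a nearly quadratic number of states.

**Theorem 4.**

(a) If $k\ge2n$, then $\mathrm{Over}(n,k,T)\le e^{1-k/n}$ for every $T\ge0$.

(b) If $n\le k\le n^2e^{-C\sqrt{\log n}}$, then $\mathrm{Over}(n,k,0)\ge e^{-Ck/n}$.

Removing the error entirely takes a quadratic number of states.

**Theorem 5.** For every $n$, there is a table in $\mathcal P_n$ on which every optimal separator has at least $cn^2$ states. Conversely, every optimal separator of an $m\times n$ table has at most $m(n+1)/2$ states of positive probability.

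A separator with $n$ states always exists. So the two notions of simplicity in [1], few states and low entropy, can select latents whose sizes differ by a factor of order $n$.

The lower bounds in Theorems 4 and 5 use tables made of many small disjoint rectangles, arranged in layers of decreasing weight. The difficulty is that a dense table contains many other rectangles, which a separator could exploit. For Theorem 5, we arrange the rectangles on the hexagonal lattice so that enlarging one always takes mass from a heavier layer.

## 5 Scaling the Parameters with the Alphabet

We can now say how the parameters must depend on $n$. Let $Z_\beta$ be any global minimizer of the LatentSearch loss $I(X;Y|Z)+\beta H(Z)$ among latents with at most $k$ states.

**Theorem 6.** Let $k\ge n$, $T\ge0$ and $\beta>0$ be functions of $n$, and let $n\to\infty$.

(a) $\sup_{p\in\mathcal P_n}|G^{k,T}(p)-G(p)|\to0$ if and only if $k/n\to\infty$ and $nT\to0$.

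(b) $\sup_{p\in\mathcal P_n}|H(Z_\beta)-G(p)|\to0$ if and only if $k/n\to\infty$ and $n\beta\to0$.

For example, Theorems 1 and 4 show that $k=\lceil n(2+\log(1/\varepsilon))\rceil$ and $T=(\varepsilon/25)^6/n$ give error at most $\varepsilon$, for any $\varepsilon\in(0,1)$.

## 6 Conclusions

We have bounded the errors that enter the approximation of common entropy before any optimization or sampling takes place. Any fixed accuracy is achievable with $O(n)$ states and a threshold of order $1/n$. Exactly $n$ states force a logarithmic worst-case error, and exact optimality can require $\Theta(n^2)$ states. We leave open the leading constant in Theorem 5, and whether the rate in Theorem 4(b) persists up to $k=cn^2$.

## A Appendix

### A.1 Detailed Background

Separators correspond to decompositions $p=\sum_zw_z\,a_z\otimes b_z$. Here $w_z=\mathbb P(Z=z)$, and $a_z,b_z$ are the conditional laws of $X,Y$ given $Z=z$. Each term is supported on a rectangle inside the support of $p$, and $w_z$ is at most the mass of that rectangle. An optimal separator exists [2].

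We use two standard facts.

- **(F1)** A nonnegative integer variable with mean $\mu$ has entropy at most $\log(1+\mu)+\mu\log(1+1/\mu)\le2\sqrt\mu$.
- **(F2)** The best guess of $W$ from $Z$ is wrong with probability at most $H(W|Z)$. Indeed, every pmf $q$ satisfies $1-\max q\le-\log\max q\le H(q)$.

**Lemma 1 (Truncation).** Let $Z$ be a separator of $p\in\mathcal P_n$, with probabilities $w_1\ge w_2\ge\cdots$ padded with zeros. For $r\ge0$, put $\mu_r=\sum_{i>r}w_i$. Let $Z_r=Z$ if $Z\le r$, and $Z_r=(*,X)$ otherwise. Then $Z_r$ is a separator with at most $n+r$ states, and

$$H(Z_r)-H(Z)\le\mu_r\log\frac{nw_{r+1}}{\mu_r}.$$

The right side is read as zero if $\mu_r=0$.

*Proof.* In each new state $X$ is constant, so $Z_r$ is a separator. The removed states contributed at least $\mu_r\log(1/w_{r+1})$ to the entropy. The new ones contribute at most $\mu_r\log(n/\mu_r)$. ∎

### A.2 Detailed Related Work

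**Relaxations and cardinality bounds:** Wyner's common information [5] minimizes $I(X,Y;Z)$ over separators; see [7] for a survey. It is at most $G$, so Theorem 1 bounds it too. Sula and Gastpar [6] study its relaxation by a constraint on $I(X;Y|Z)$. Hirche and Winter [14] study the effect of limiting the auxiliary alphabet in the information bottleneck.

**Upper bounds:** Li and El Gamal [3] build a separator by cutting the region under a density into dyadic cubes. The proof of Theorem 1 borrows this idea. It replaces their geometric partition by a random partition of one alphabet, and it controls the depth through the Hellinger distance. The operation in Lemma 1, which keeps some components and splits the remainder into rows, also appears in [4].

**Lower bounds:** Bounds from the largest rectangle are standard, and (1) is a fooling-set example. Cells that are alone in their column are used in [4] to force states supported on one row. Lemma 3 below is a linear certificate in the spirit of Witsenhausen's dual method [9].

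The construction for Theorem 4 adapts those of Behrend [10] and Ruzsa and Szemerédi [11]. The ordering condition for Theorem 5 resembles that of ordered Ruzsa–Szemerédi graphs [12]. The lattice coefficients were suggested by the rigidity of plane $K_{3,3}$ frameworks [13], although the proof uses no rigidity theory.

### A.3 Proof of Theorem 1

Write $I=I(X;Y)$ and $u=nI$. We may assume that $I>0$ and that all marginal probabilities are positive. Put

$$f_y(x)=\frac{p(x,y)}{p(x)p(y)}.$$

Given $(X,Y)$, draw $U$ uniformly from $[0,f_Y(X))$. The joint density of $(X,Y,U)$ is

$$p(x)p(y)\,\mathbf 1\{0\le t<f_y(x)\}.\tag{2}$$

Let $B(y,t)=\{x:f_y(x)\le t\}$. Let $B=B(Y,U)$ and $M=\sum_{x\in B}p(x)$. Note that $X\notin B$.

**Lemma 2.** For every $b>0$, $\mathbb P(M>b)\le3\sqrt{I/b}$.

*Proof.* We may assume $b<1$. Fix $y$ and let $h_y^2=\sum_xp(x)(\sqrt{f_y(x)}-1)^2$. This squared Hellinger distance is at most $\mathrm{KL}(p_{X|y}\|p_X)$, so $\mathbb Eh_Y\le\sqrt I$.

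Suppose that $t<1$ and $B(y,t)$ has mass greater than $b$. Then $b(1-\sqrt t)^2\le h_y^2$, so $1-t\le2h_y/\sqrt b$. By (2), the density of $U$ given $y$ is at most one. Hence

$$\mathbb P(M>b,\ U<1\mid y)\le2h_y/\sqrt b.$$

By Cauchy–Schwarz,

$$\mathbb P(U\ge1\mid y)=\tfrac12\sum_xp(x)|f_y(x)-1|\le h_y.$$

Add the two bounds and average over $y$. ∎

**The separator.** Fix $\eta\in(0,1]$ and an integer $d_0\ge0$. The *level* of $x$ is the least integer $j\ge0$ with $p(x)>2^{-j}\eta/n$. Let $L$ be the level of $X$. For $j\ge1$ we have $\mathbb P(L\ge j)\le2^{1-j}\eta$, and so

$$\mathbb P(L\ge1)\le\eta,\qquad\mathbb EL\le2\eta.$$

Label each $x$ by an infinite string of fair bits, independently of everything else. Almost surely the labels are distinct. Let $S(j,s)$ be the set of symbols of level $j$ whose label starts with the string $s$.

Let $s_d$ consist of the first $d_0+d$ bits of the label of $X$. Define

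$$D=\min\{d\ge0:S(L,s_d)\cap B=\emptyset\},\qquad Z=(L,s_D).$$

For fixed distinct labels, $Z$ takes finitely many values, since $X\notin B$.

Fix the labels and a value $z=(j,s)$. Let $E_z$ be the set of pairs $(y,t)$ such that $B(y,t)$ misses $S(j,s)$ but meets $S(j,s')$ for every proper prefix $s'$ of $s$ of length at least $d_0$. Then

$$\{Z=z\}=\{X\in S(j,s)\}\cap\{(Y,U)\in E_z\}.$$

The indicator in (2) equals one throughout $S(j,s)\times E_z$. So the density factorizes there, and $Z$ is a separator. Averaging its entropy over the labels and using (F1) gives

$$G\le2\sqrt{\mathbb EL}+2\sqrt{\mathbb ED}+(d_0+\mathbb ED)\log2.\tag{3}$$

**The expected depth.** Let $N$ count the symbols of level $L$ in $B$, and put $b=2^{d_0}\eta/n$. The definition of levels gives $N2^{-d_0}\le2^LM/b$. A union bound over these symbols gives

$$\mathbb P(D>d\mid X,Y,U)\le N2^{-d_0-d}.$$

For $v>0$ we have $\sum_{d\ge0}\min\{1,v2^{-d}\}\le2+\log_2^+v$. Lemma 2 also gives

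$$\mathbb E\log^+(M/b)=\int_0^\infty\mathbb P(M>be^t)\,dt\le6\sqrt{I/b}.$$

Therefore

$$\mathbb ED\le2\,\mathbb P(N\ge1)+2\eta+9\sqrt{I/b}.\tag{4}$$

**Choice of parameters.** First take $\eta=1$ and $d_0=\lceil\log_2(1+u)\rceil$. Then $b\ge I$, so $\mathbb ED\le13$. By (3),

$$G\le\log(1+u)+2\sqrt2+2\sqrt{13}+14\log2\le\log(1+u)+20.$$

For $u\ge1$, this is also at most $25u^{1/6}$.

For $u<1$, take $\eta=u^{1/3}$ and $d_0=0$, so that $\sqrt{I/b}=\eta$. Symbols of level zero have probability greater than $b$. Thus $N\ge1$ implies $L\ge1$ or $M>b$, and $\mathbb P(N\ge1)\le4\eta$. Now (4) gives $\mathbb ED\le19\eta$, and (3) gives

$$G\le(2\sqrt2+2\sqrt{19}+19\log2)\sqrt\eta\le25u^{1/6}.$$

This proves the first assertion. For the second, given $Z=z$, let $W$ be an optimal separator of the conditional law of $(X,Y)$. Apply the first assertion for each $z$ and use the concavity of $\varphi$. ∎

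### A.4 Proof of Theorem 2

By Theorem 1, every $Z$ satisfies

$$G\le H(Z)+\varphi\big(nI(X;Y|Z)\big).\tag{5}$$

This gives the upper bound.

For $nT<6$, a product table gives the lower bound. Otherwise let $d=\lfloor nT/2\rfloor$. Then $3\le d\le n/2$ and $d\ge(1+nT)/4$.

We use [8, Theorem 1.1]: for every $n$ and every $d\ge3$, some sum $\mathbf A$ of $d$ permutation matrices of size $n$ satisfies $\|\mathbf A-\frac dn\mathbf J\|\le2\sqrt{d-1}$ in operator norm.

Let $p$ be uniform on the zero entries of $\mathbf A$. There are at least $n^2-nd\ge n^2/2$ of them. Mutual information is at most the divergence from any product distribution. Comparing with the uniform one gives

$$I(X;Y)\le-\log(1-d/n)<2d/n\le T.$$

Hence $G^{k,T}(p)=0$.

If $\mathbf A$ vanishes on $S\times S'$, the norm bound gives $\frac dn|S||S'|\le2\sqrt{d|S||S'|}$. Thus $|S||S'|\le4n^2/d$, and the rectangle has mass at most $8/d$. Every state of a separator therefore has probability at most $8/d$. It follows that

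$$G(p)\ge\log(d/8)\ge\log(1+nT)-\log32.\qquad∎$$

### A.5 Proof of Theorem 3

**Upper bound.** Let $j=\lfloor nT/2\rfloor$ and $r=k-n+j$. Apply Lemma 1 to an optimal separator. Among the $n$ states $(*,x)$, merge the $2j$ least likely in pairs. This leaves at most $k$ states and does not increase entropy.

The merged states have total probability at most $2j/n\le T$, and $X$ takes at most two values in each. So the conditional mutual information is at most $T\log2\le T$.

Since $r+1\ge n\lambda/3$, we have $nw_{r+1}\le3/\lambda$. The entropy therefore exceeds $G$ by at most

$$\mu_r\log(3/\lambda)+\mu_r\log(1/\mu_r)\le\Lambda+2.$$

**The table for the lower bound.** Since $\mathrm{Over}\ge0$, we may assume that $\Lambda$ exceeds a large absolute constant. Put

$$\delta=\frac1{n\Lambda},\qquad M=\lceil n\lambda\Lambda^2\rceil,\qquad g=\frac nM.$$

Because $n\lambda\ge1$, we have $e^\Lambda/(2\Lambda^2)\le g\le e^\Lambda/\Lambda^2$.

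Split $[n]$ into $M$ groups of size $\lfloor g\rfloor$ or $\lceil g\rceil$. Let $p$ be block diagonal, with mass $1/M$ on each group. Within a group, use the form (1), with halves as equal as possible and with $\gamma$ chosen to give this mass.

Each half has at least $g/3$ elements. Hence every marginal probability is at most $\delta+3/n\le4/n$. Every off-diagonal entry is at most $9/(ng)\le\delta/3$.

Given the group, the diagonal has probability at most $2/\Lambda$. One state for each block $\gamma\mathbf J$ and one for each diagonal cell give

$$G(p)\le\log M+\log2+\frac2\Lambda\log(2g)\le\log M+3.\tag{6}$$

**Most states are needed for the diagonal.** Let $Z$ have at most $k$ states and satisfy $I(X;Y|Z)\le T$. Write $q$ for the joint pmf, $w_z$ for the state probabilities, and $a_z,b_z$ for the conditional marginals.

Call a diagonal cell *upper* or *lower* according to its half in (1). A state $z$ *owns* an upper cell $(x,x)$ if $a_z(x)>2/3$. It owns a lower cell $(y,y)$ if $b_z(y)>2/3$.

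An upper cell is alone in its column. Consequently,

$$T\ge\mathbb E\,\mathrm{KL}(q_{X|Y,Z}\|a_Z)\ge\sum_{(x,x)\text{ upper}}\ \sum_zq(x,x,z)\log\frac1{a_z(x)}.$$

The symmetric bound holds for lower cells. So the probability that $(X,Y)$ is a diagonal cell not owned by $Z$ is at most $2T/\log(3/2)\le5T$.

A state owns at most one cell of each kind. If it owns both $(x,x)$ and $(y,y)$, then $q(x,y|z)>1/3$, and so $w_z\le3p(x,y)\le\delta$. In every case, a state puts joint probability at most $\delta$ on the cells that it owns.

The diagonal has mass $n\delta$, so at least $n-5T/\delta$ states own a cell. Each of them has $w_z\le\frac32\cdot\frac4n=\frac6n$. The set $S$ of remaining states satisfies

$$|S|\le k-n+5nT\Lambda\le5n\lambda\Lambda\le5M/\Lambda.$$

**The entropy bound.** The group index $\Gamma$ is uniform on $[M]$. It is a function of $X$ and also of $Y$, so $H(\Gamma|Z)\le T$. By (F2), the best guess of $\Gamma$ from $Z$ is wrong with probability at most $T$. The states in $S$ guess at most $|S|$ groups. Hence

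$$\mathbb P(Z\in S)\le|S|/M+T\le6/\Lambda.$$

Given any group, each state outside $S$ has probability at most $6M/n=6/g$. Therefore

$$H(Z)=H(\Gamma)+H(Z|\Gamma)-H(\Gamma|Z)\ge\log M+\Big(1-\frac6\Lambda\Big)\log\frac g6-1.$$

Subtracting (6) and using the bounds on $g$ gives $H(Z)-G(p)\ge\Lambda-2\log\Lambda-13$. ∎

### A.6 Proof of Corollary 1

Under is nondecreasing in $T$. So for $T\ge n^{-1/2}$, Theorem 2 gives error at least $\frac12\log n-4$. For smaller $T$, we have $1/n\le\lambda\le2n^{-1/2}$, and Theorem 3 gives error at least $\frac12\log n-O(\log\log n)$. At $T=n^{-1/2}$, both upper bounds are $\frac12\log n+O(1)$. ∎

### A.7 Layered Tables

This section supplies the lemma behind the lower bounds in Theorems 4 and 5.

Fix $s\in\{2,3\}$. A *block system* is a family of pairwise disjoint rectangles $A\times B$ with $|A|=|B|=s$, called *blocks*. The family is partitioned into nonempty layers $1,\dots,L$. Blocks in the same layer must share no row and no column.

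An *extension* of a block $A\times B$ is a set $A\times\{y\}$ with $y\notin B$, or $\{x\}\times B$ with $x\notin A$, all of whose cells belong to blocks.

Choose costs $c_1<\dots<c_L$ with consecutive differences at least $100$. The *layered table* $p$ spreads mass $e^{-c_\ell}$ uniformly over each block of layer $\ell$, and is zero elsewhere. We add a common constant to the costs so that $p$ has total mass one.

**Lemma 3.** Suppose that one of the following holds.

(i) No block has an extension.

(ii) Every extension of a block contains a cell from an earlier layer than that block, and $c_\ell-c_{\ell-1}\ge7(c_L-c_\ell+3)$ for all $\ell\ge2$.

Then the block containing $(X,Y)$ is an optimal separator. Moreover, every separator with at most $k$ states satisfies

$$H(Z)\ge G(p)+\tfrac12\nu_k,$$

where $\nu_k$ is the mass outside the $k$ heaviest blocks.

*Proof.* Let $c(x,y)$ be the cost of the layer containing $(x,y)$. We claim that if $w>0$, $\pi=a\otimes b$ and $w\pi\le p$ entrywise, then some block $R$ satisfies

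$$\sigma:=\log\frac1w-\mathbb E_\pi c(X,Y)\ \ge\ \frac{1-\pi(R)}2.\tag{7}$$

Assume the claim. Apply it to each state $z$ of a separator, obtaining blocks $R_z$, and average:

$$H(Z)-\mathbb E_pc(X,Y)\ge\tfrac12\,\mathbb P\big((X,Y)\notin R_Z\big).$$

The block index is a separator with entropy $\mathbb E_pc(X,Y)$, so it is optimal. If $Z$ has at most $k$ states, the last probability is at least $\nu_k$. It remains to prove (7).

Put $t=\log(1/w)$. Let $\pi_j$ be the $\pi$-mass of layer $j$, and $m_j$ the largest $\pi$-mass of a block in it. Blocks in a layer have disjoint row sets and disjoint column sets. By Cauchy–Schwarz, the sum of $\sqrt{a(A)b(B)}$ over the layer is at most one. Hence

$$\pi_j\le\sqrt{m_j}\le e^{(t-c_j)/2}.\tag{8}$$

Choose a layer $\ell$ whose cost is closest to $t$. Let $R=A\times B$ be a block of this layer with $\pi$-mass $m:=m_\ell$. Put $\tau=t-c_\ell$, so that $\tau\ge\log m$. Put $h=\sum_{j<\ell}\pi_j$.

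All other costs are at distance at least $50$ from $t$. By (8),

$$\sum_{j>\ell}\pi_j(c_j-t)\le\sum_{i\ge0}(50+100i)e^{-25-50i}<\rho:=10^{-9}.$$

In particular, the later layers have $\pi$-mass less than $\rho$. Since $\pi$ is supported on the blocks,

$$1-\pi_\ell\le h+\rho,\qquad\sigma\ge50h+\tau\pi_\ell-\rho.\tag{9}$$

*Case 1: $m\le0.9$.* By (8), $\pi_\ell<0.949$, so $h\ge0.05$. Also by (8),

$$\tau\pi_\ell\ge2\pi_\ell\log\pi_\ell\ge-2(1-\pi_\ell).$$

Now (9) gives $\sigma\ge48h-3\rho>1$.

*Case 2: $m>0.9$ and $\tau\ge0.1$.* Here (9) gives $\sigma\ge0.09-\rho\ge(1-m)/2$.

*Case 3: $m>0.9$ and $\tau<0.1$.* Each cell of $R$ has $\pi$-mass at most $e^\tau/s^2$. So each row or column of $R$ has $\pi$-mass at least

$$0.9-e^{0.1}\,\frac{s-1}s>\frac17.$$

Thus $a(x)>1/7$ on $A$ and $b(y)>1/7$ on $B$. Since $w\pi\le p$, every $y\notin B$ with $b(y)>0$ gives an extension of $R$. So does every $x\notin A$ with $a(x)>0$.

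Under (i), this forces $m=1$, and then $\sigma=\tau\ge0$.

Under (ii), each of these extensions contains a cell from an earlier layer. The extensions are disjoint, so

$$h\ge\frac{(1-a(A))+(1-b(B))}7\ge\frac{1-m}7.$$

If $\ell=1$, this again forces $m=1$ and $\sigma\ge0$. Otherwise,

$$\begin{aligned}\sigma&\ge\log m+h(c_\ell-c_{\ell-1})-(1-m)(c_L-c_\ell)\\&\ge\log m+3(1-m)\ \ge\ 1-m.\end{aligned}$$

This proves (7) in every case. ∎

### A.8 Proof of Theorem 4

**Part (a).** Apply Lemma 1 to an optimal separator. Truncation cannot decrease its entropy, so $w_{r+1}\ge\mu_r/n$ for every $r$. Thus $\mu_{r+1}\le(1-1/n)\mu_r$, and $\mu_r\le e^{-r/n}$.

Take $r=k-n\ge n$. The probabilities are nonincreasing, so $nw_{r+1}\le\mu_{r-n}\le e^{2-k/n}$. Since $\mu\log(v/\mu)\le v/e$ for all $\mu,v>0$, Lemma 1 gives

$$G^{k,T}\le G^{k,0}\le G+e^{1-k/n}.$$

**Part (b).** By enlarging $C$, we may assume that $n$ is large. Let $N=\lfloor n/2\rfloor$. We need a set of integers $V\subset[0,N/3)$ of size $Ne^{-O(\sqrt{\log N})}$ whose elements satisfy

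$$jv'=v+(j-1)v'',\quad j\in\{2,3\}\quad\Longrightarrow\quad v=v'=v''.\tag{10}$$

Behrend's construction [10] provides one. Take $D=\lceil\sqrt{\log N}\rceil$ and $m=\lfloor(N/3)^{1/D}/3\rfloor$. Consider the integers with $D$ digits in base $3m$, all less than $m$. At least $m^D/(Dm^2)$ of them have the same sum of squared digits. Let these form $V$. The equations in (10) involve no carries, and a line meets a sphere in at most two points. So (10) holds.

Use the rows $\{0,1\}\times\mathbb Z_N$ and the columns $\{2,3\}\times\mathbb Z_N$. For $u\in\mathbb Z_N$ and $v\in V$, form the block

$$\{(0,u),(1,u+v)\}\times\{(2,u+2v),(3,u+3v)\}.$$

Call $v$ its *direction*, and let each direction form a layer. A cell $((i,x),(j,y))$ of this block satisfies $y-x\equiv(j-i)v$, with $0\le(j-i)v<N$. So the cell determines $v$ and then $u$. Blocks of one direction share no row or column. We therefore have a block system.

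Suppose that a column $(j,y)$ meets the two rows of the block in cells of directions $v'$ and $v''$. Then

$$y\equiv u+jv'\equiv u+v+(j-1)v''.$$

Both $jv'$ and $v+(j-1)v''$ lie in $[0,N)$, so they are equal. By (10), $v'=v$, and the column already belongs to the block.

Likewise, suppose that a row $(i,x)$ meets the two columns in cells of directions $v''$ and $v'$. Then $(3-i)v'=v+(2-i)v''$, and by (10) the row already belongs to the block. Thus condition (i) of Lemma 3 holds.

Keep $L=\lceil k/N\rceil+1$ layers, which the upper bound on $k$ permits. Space their costs by $100$. Each layer has $N$ blocks, so the $k$ heaviest blocks miss the last layer. That layer has mass at least $\frac12e^{-100(L-1)}$, and $L-1\le4k/n$. Lemma 3 gives

$$G^{k,0}(p)-G(p)\ge\tfrac14e^{-400k/n}.\qquad∎$$

Every block of this table has mass at most $1/N$. Hence $G(p)\ge\log(n/3)$, which we use in Section A.10.

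### A.9 Proof of Theorem 5

**Lower bound.** Let $\omega=(-1+\sqrt{-3})/2$. The hexagonal lattice $\mathbb Z[\omega]\subset\mathbb C$ contains $\sqrt{-3}$. For $v\in\mathbb Z^2$, put

$$f(v)=\sqrt{-3}\,v_1+3v_2,\qquad g(v)=2\sqrt{-3}\,v_1-2v_2.$$

Let $u=u_1+u_2\omega$, and let $u_1,u_2,v_1,v_2$ range over $[N]$. The block $(u,v)$ has

$$\text{rows }\big(i,\ u+\omega^if(v)\big),\qquad\text{columns }\big(j,\ u+\omega^jg(v)\big),\qquad i,j\in\{0,1,2\}.$$

There are $N^4$ blocks. All lattice points involved have modulus $O(N)$, so there are $O(N^2)$ rows and columns.

Let each direction $v$ form a layer, and order the layers lexicographically by $(v_1,v_2)$. Blocks in one layer share no row or column.

*The blocks are disjoint.* A cell $((i,x),(j,y))$ of block $(u,v)$ satisfies

$$y-x=F_{ij}(v):=\sqrt{-3}\,(2\omega^j-\omega^i)\,v_1-(2\omega^j+3\omega^i)\,v_2.$$

Define

$$\psi_{jj}=\omega^j,\qquad\psi_{ij}=-(2\omega^j+3\omega^i)\quad(i\ne j).$$

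We claim that, for all $i,j$,

$$\operatorname{Im}\big(F_{ij}(v)\,\overline{\psi_{ij}}\big)=\sqrt3\,v_1.\tag{11}$$

The coefficient of $v_2$ in $F_{ij}$ is a real multiple of $\psi_{ij}$, so it contributes nothing. For the coefficient of $v_1$, we need $\operatorname{Re}\big((2\omega^j-\omega^i)\overline{\psi_{ij}}\big)=1$. This is immediate for $i=j$. For $i\ne j$, the left side is

$$-\operatorname{Re}\big(4+6\omega^{j-i}-2\omega^{i-j}-3\big)=-(4-3+1-3)=1.$$

By (11), a cell determines $v_1$. The coefficient of $v_2$ is nonzero, so the cell also determines $v_2$, and then $u$. Hence the blocks are disjoint.

*Every extension meets an earlier layer.* From $1+\omega+\omega^2=0$ we obtain

$$\sum_i\psi_{ij}=0\quad\text{for each }j,\qquad4\psi_{ii}+\sum_{j\ne i}\psi_{ij}=0\quad\text{for each }i.\tag{12}$$

In each relation the three vectors span the real plane, since $2\omega^j+3\omega^i$ is parallel to neither $\omega^i$ nor $\omega^j$ when $i\neq j$.

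Suppose that block $(u,v)$ is extended by the column $(j,\ u+\omega^jg(v)+d)$, where $d\ne0$. Let $v^{(i)}$ be the direction of the block containing the new cell in row $i$. Then $F_{ij}(v^{(i)})=F_{ij}(v)+d$. By (11),

$$\sqrt3\,\big(v^{(i)}_1-v_1\big)=\operatorname{Im}\big(d\,\overline{\psi_{ij}}\big),\qquad i=0,1,2.$$

By (12), these three numbers sum to zero. They are not all zero, because the vectors $\psi_{ij}$ span the plane. So one is negative, and its cell lies in an earlier layer.

For an extension by the row $(i,\ u+\omega^if(v)-d)$, the same identity holds with $j$ varying. The second relation in (12) has positive coefficients, so it gives the same conclusion.

*Conclusion.* Take $L=N^2$ and $c_\ell=-100\cdot8^{L-\ell}$, before normalization. Then

$$c_\ell-c_{\ell-1}=700\cdot8^{L-\ell}\ge7(c_L-c_\ell+3),$$

so condition (ii) of Lemma 3 holds. For $k<N^4$ we have $\nu_k>0$. Thus every optimal separator has at least $N^4$ states.

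For large $n$, choose $N$ to be a small constant multiple of $\sqrt n$, rounded down, and pad the table with zeros. Decreasing $c$ covers the remaining values of $n$.

**Upper bound.** Let $p=\sum_{z=1}^Kw_z\,a_z\otimes b_z$ be an optimal decomposition of an $m\times n$ table, with all $w_z>0$.

Fix a row $x$. We claim that the vectors $b_z$ with $a_z(x)>0$ are linearly independent. Suppose instead that $\sum_z\xi_zb_z=0$, with $\xi\ne0$ supported on these states. Replace $w_za_z(x)$ by $w_za_z(x)\pm\varepsilon\xi_z$, leaving the other rows and all $b_z$ unchanged.

For small $\varepsilon$, both signs give separators of $p$, with probabilities $w_z\pm\varepsilon\xi_z$. Entropy is strictly concave, so one of them has smaller entropy. This contradiction proves the claim.

Each row is therefore used by at most $n$ states, and $\sum_z|\operatorname{supp}a_z|\le mn$. Two states supported on the same single row could be merged, which would decrease entropy. So all but at most $m$ states use at least two rows. It follows that $2K-m\le mn$. ∎

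### A.10 Proof of Theorem 6

**Sufficiency.** Part (a) follows from (5) and Theorem 4(a).

For (b), take $k\ge2n$ and put $E=G-H(Z_\beta)$. Comparing $Z_\beta$ with the best separator with at most $k$ states gives

$$0\le I(X;Y|Z_\beta)\le\beta\big(E+e^{1-k/n}\big).$$

Thus $E\ge-e^{1-k/n}$. By (5), we also have $E\le25(n\beta(E+1))^{1/6}$. Once $n\beta$ is small, this excludes $E\ge1$, and so $E\le25(2n\beta)^{1/6}$. Both bounds tend to zero uniformly in $p$.

**Necessity of $nT\to0$ and $n\beta\to0$.** Suppose that $nT\ge u$, or that $n\beta\ge u$, along a subsequence, where $u>0$ is fixed. Fix a small $\eta>0$. Let $p$ be uniform on all cells except $j=\lceil\eta n\rceil$ diagonal cells. For large $n$,

$$I(X;Y)\le-\log(1-j/n^2)\le2\eta/n.$$

A rectangle in the support omits at least $j$ rows and columns in total. It has at most $(n-j/2)^2$ cells, so its mass is at most $1-\eta/2$ for large $n$. The pmf of any separator is therefore majorized by $(1-\eta/2,\ \eta/2)$. Hence

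$$G(p)\ge\frac\eta2\log\frac2\eta.$$

If $nT\ge u$ and $\eta\le u/2$, then $G^{k,T}(p)=0$. If $n\beta\ge u$, comparison with a constant latent gives $H(Z_\beta)\le2\eta/u$. For sufficiently small $\eta$, the error stays bounded away from zero in both cases.

**Necessity of $k/n\to\infty$.** Suppose that the worst-case error tends to zero, but $k\le An$ along a subsequence for some fixed $A$. Let $p$ be the table of Section A.8, built for $k+n$ states. For a constant $\kappa=\kappa(A)>0$,

$$G^{k+n,0}(p)\ge G(p)+\kappa,\qquad G(p)\ge\log(n/3).\tag{13}$$

Let $Z$ be the minimizer in (a) or (b), so that $H(Z)=G(p)+o(1)$. We claim that $nI(X;Y|Z)\to0$. In (a), this follows from $nT\to0$. In (b), comparison with the latent $X$ gives

$$I(X;Y|Z)\le\beta\big(\log n-H(Z)\big)=O(\beta),$$

and we have shown that $n\beta\to0$.

Theorem 1 now gives a separator $(Z,W)$ with $H(W|Z)=o(1)$. By (F2), its $k$ most likely states have total probability $1-o(1)$. In the notation of Lemma 1, $\mu_k=o(1)$. Also $w_{k+1}\le1/(k+1)\le1/n$.

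Truncating at $r=k$ gives a separator with at most $k+n$ states and entropy at most

$$H(Z)+H(W|Z)+\mu_k\log(1/\mu_k)=G(p)+o(1).$$

This contradicts (13). ∎
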